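# Probabilistic Expressions that Tolerate Measurement Error in Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Eliminating a variable from the expression of a causal effect protects the result against measurement error in that variable, but the analyst must know which variable to eliminate. We ask whether a single expression can be correct whichever of several sets of variables has been mismeasured. Often it can, and the protection comes from redundancy that simplification would remove.

For the effect of treatment on the treated in any graph with hidden variables, we give a complete graphical criterion for identifiability under any family of candidate error sets. For two sets, the criterion also decides whether a tolerant expression exists, and an algorithm constructs it. For any family, we determine when the joint distribution under intervention has a tolerant expression without sums. Tolerating one error can require exponentially many terms, and with three error sets an identifiable effect may have no tolerant expression at all.

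## 1. Introduction

Two formulas that agree under a model need not agree when the data depart from it. A choice between equivalent formulas is therefore also a choice of the departures that the result will survive.

We study this choice for causal effects in graphical models. The ID algorithm (Shpitser and Pearl, 2006) expresses every identifiable effect through the observed distribution, often with more variables than necessary. Tikka and Karvanen (2017) introduced a procedure that removes variables by carrying out summations, and further methods were given by Tikka and Karvanen (2018) and Lodato et al. (2026). One motivation is that errors in an eliminated variable cannot bias the result. However, an expression can usually be simplified in several ways, and we may not know which variables are unreliable. Our question is whether one expression can provide the protection of several simplifications at once.

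In Section 2 we define tolerant expressions. We show that for a single treatment, one unsimplified atomic expression tolerates errors in every set of variables that could be summed out of it. Section 3 introduces a graphical obstruction called a conflict. Conflicts decide whether a tolerant expression without inner sums exists, and they lead to an example where every tolerant expression is exponentially long. Section 4 presents an algorithm showing that only a special kind of conflict prevents identification. Section 5 contains examples.

As a first example, consider the graph with the edge $X\to Y$ and the path $X\leftarrow Z_1\to Z_2\to Y$. The effect of $X$ on $Y$ is
$$\sum_{Z_1,Z_2}P(Y|X,Z_1,Z_2)P(Z_2|Z_1)P(Z_1), \tag{1}$$
which simplifies to either of
$$\sum_{Z_1}P(Y|X,Z_1)P(Z_1),\qquad \sum_{Z_2}P(Y|X,Z_2)P(Z_2).$$
Each short expression can fail if its remaining covariate is mismeasured. Expression (1) is correct as long as one covariate is accurate, no matter which. If both have error rate $\epsilon$, its bias is $O(\epsilon^2)$.

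Our problem differs from effect restoration and proximal inference (Kuroki and Pearl, 2014; Miao et al., 2018), where the proxies are designated and rank conditions are imposed. It is closer in spirit to estimation with an unknown set of invalid instruments (Kang et al., 2016), which relies on a linear model. Each error set gives a different diagram for the recorded variables, so the closest work concerns collections of diagrams. Yvernes et al. (2025) compare notions of identifiability for such collections. Freni et al. (2026) and Tikka (2026) test whether a given formula is valid in a given diagram. These tests do not decide whether a common formula exists. To our knowledge, that question has not been studied for measurement error.

## 2. Tolerant Expressions

Let $G$ be an acyclic graph with directed and bidirected edges over a set $\mathbf V$ of $n$ vertices. A causal model of $G$ has an independent hidden variable for each bidirected edge. Each vertex has a conditional distribution given its parents and its hidden variables. All variables take finitely many values, with no bound on their number.

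We fix disjoint sets of treatments $\mathbf X$ and outcomes $\mathbf Y$, and assume that every vertex is an ancestor of $\mathbf X\cup\mathbf Y$. The set $An(\mathbf C)$ consists of $\mathbf C$ and its ancestors, and $Fa(\mathbf C)$ of $\mathbf C$ and its parents. A set is *ancestral* if $An(\mathbf C)=\mathbf C$. A *sink* of $\mathbf C$ is a member with no child in $\mathbf C$. For a topological ordering $\pi$, we write $V^\pi$ for the predecessors of $V$, and $\mathbf C_{<V}$ and $\mathbf C_{\le V}$ for initial segments of $\mathbf C$.

**Definition 1 (Error set)** *An error set is a set $\mathbf S\subseteq\mathbf V\setminus(\mathbf X\cup\mathbf Y)$. An $\mathbf S$-model is a causal model in which each $V\in\mathbf S$ is recorded independently through an arbitrary conditional distribution given its true value. The other vertices are recorded exactly. The distribution $P$ of the recorded values is required to be positive.*

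The causal mechanisms act on the true values. Exact recording is allowed, so an $\mathbf S$-model is also a model for every larger error set.

Suppose that every edge leaving a treatment carries the value given by $\mathbf x$, while the treatment itself is still generated by its own mechanism, as in Richardson and Robins (2013). We call the resulting distribution $\Psi_{\mathbf x}(\mathbf V)$ of the recorded values the *joint effect*. Its treatment coordinates are the *natural values*.

The marginal $\Psi_{\mathbf x}(\mathbf X,\mathbf Y)$ is the *effect on the treated*, which for one treatment equals $P(\mathbf Y_x=\mathbf y,X=x')$. The marginal $\Psi_{\mathbf x}(\mathbf Y)$ is the *causal effect* $P(\mathbf Y|do(\mathbf x))$. These two marginals do not depend on the errors. For a function $F$ of the values of $\mathbf V$, we write $[F]_{\mathbf C}$ for the result of inserting the value from $\mathbf x$ for every treatment outside $\mathbf C$.

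**Definition 2 (Tolerance)** *An expression is built from marginals of $P$ by products, quotients and sums over the values of a variable. A variable may be represented by several indices, such as $x$ and $x'$. The length of an expression is the number of occurrences of marginals in it, and the expression is sum-free if it has no sums.*

*An expression for a target tolerates $\mathbf S$ if it equals the target in every $\mathbf S$-model. It tolerates a family $\mathcal F$ of error sets if it tolerates each member. A target is identifiable under $\mathcal F$ if it agrees in any two models that have error sets in $\mathcal F$ and the same $P$.*

A conditional probability counts as a quotient of two marginals. Tolerance is also useful when every covariate is slightly wrong.

**Proposition 3 (Order of the bias)** *Suppose that an expression for the causal effect tolerates all error sets of size at most $t$. Fix a causal model with a positive distribution. Let each $V\notin\mathbf X\cup\mathbf Y$ be passed through a fixed misclassification matrix with probability $\epsilon_V\le\epsilon$. Then the bias of the expression is $O(\epsilon^{t+1})$.*

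**Proof** The bias is a rational function of the rates $\epsilon_V$ with no pole at the origin. It vanishes whenever at most $t$ rates are nonzero. Hence every monomial in its Taylor series involves at least $t+1$ rates. ∎

For a single treatment $X$, we say that an error set $\mathbf S$ *can be summed out* if, in the models without errors, $P(\mathbf V\setminus(\mathbf S\cup\{X\})\,|\,do(x))$ equals a sum-free expression that does not mention $\mathbf S$. This covers every sequence of eliminations that the procedure of Tikka and Karvanen (2017) can perform on the truncated factorization. The next result generalizes the introductory example and is proved in Appendix B.

**Theorem 4 (The unsimplified expression)** *Let $\mathbf X=\{X\}$ and let $\pi$ place $X$ after all its non-descendants. Then the expression*
$$\sum_{\mathbf V\setminus(\mathbf X\cup\mathbf Y)}\ \prod_{V\neq X}P(V|V^\pi)$$
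*for the causal effect, evaluated at $X=x$, tolerates every error set that can be summed out.*

This resembles the rule of VanderWeele and Shpitser (2011) for confounder selection. Here the recorded covariates need not be causes of anything.

## 3. Conflicts

Conditioning on a mismeasured variable does not separate it from the mechanisms of its children. We therefore enlarge the usual C-components.

**Definition 5 (Block)** *Given an error set $\mathbf S$, two vertices are linked if they are joined by a bidirected edge or by a directed edge whose tail is in $\mathbf S$. A set is closed if it contains every vertex of $\mathbf S$ that is a parent of one of its members. An $\mathbf S$-block is a nonempty closed set that is connected by links. The $\mathbf S$-components of a closed set are its connected components under links.*

A block that contains a treatment carries information about its natural value. A block that contains only a child of the treatment responds to the intervention. Difficulties arise when the two kinds of block can be mistaken for each other.

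**Definition 6 (Conflict)** *Let $\mathbf S_1,\mathbf S_2\in\mathcal F$, possibly equal. An $\mathbf S_1$-block $\mathbf C_1$ and an $\mathbf S_2$-block $\mathbf C_2$ form a conflict of $\mathcal F$ if $An(\mathbf C_1)=An(\mathbf C_2)$ and some treatment lies in both $\mathbf C_1$ and $Fa(\mathbf C_2)\setminus\mathbf C_2$. The conflict is tight if every sink of $\mathbf C_1$ lies in $Fa(\mathbf C_2)$ and every sink of $\mathbf C_2$ lies in $Fa(\mathbf C_1)$.*

The conditions on the sinks already imply $An(\mathbf C_1)=An(\mathbf C_2)$.

Different error sets may call for different topological orderings, so we use a factorization that needs no ordering. For a nonempty ancestral set $\mathbf A$, let
$$m(\mathbf A)=\prod_{\mathbf K}P(\mathbf A\setminus\mathbf K)^{(-1)^{|\mathbf K|}},$$
where $\mathbf K$ ranges over all sets of sinks of $\mathbf A$. Alternating products of this kind also underlie the imsets of Hu and Evans (2024). Let $\mathbf R(\mathbf A)$ be the union of all blocks $\mathbf B$, for all error sets in $\mathcal F$, that satisfy $An(\mathbf B)=\mathbf A$. The following theorem is proved in Appendix C.

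**Theorem 7 (Sum-free expressions)** *The joint effect has a sum-free expression that tolerates $\mathcal F$ if and only if $\mathcal F$ has no conflict. In that case one such expression is*
$$\prod_{\mathbf A}\,[m(\mathbf A)]_{\mathbf R(\mathbf A)}, \tag{2}$$
*where $\mathbf A$ ranges over the nonempty ancestral sets.*

Summing (2) gives tolerant expressions for the other two targets. These may be very long, and in general no simplification can shorten them while preserving tolerance. The proof is in Appendix D.

**Theorem 8 (Length)** *For every $k\ge2$ there is a graph with $n=3k+2$ vertices and one treatment with the following properties. The causal effect has an expression that tolerates all error sets of size one, but every such expression has length at least $2^k$. Each of these error sets alone is tolerated by an expression of length at most $2n$.*

## 4. A Complete Algorithm

With inner sums we can overcome every conflict between two error sets that is not tight. We use the operations of Tian and Pearl (2002) on C-factors. For $i=1,2$, we start from $q_i[\mathbf V]=P(\mathbf V)$ and put
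$$q_i[\mathbf C\setminus\{W\}]=\sum_Wq_i[\mathbf C],\qquad q_i[\mathbf B]=\prod_{V\in\mathbf B}\frac{q_i[\mathbf C_{\le V}]}{q_i[\mathbf C_{<V}]}, \tag{3}$$
where $W$ is a sink of $\mathbf C$ and $\mathbf B$ is an $\mathbf S_i$-component of $\mathbf C$. Every set used below can be reached by these operations, and any way of reaching it may be chosen.

**Algorithm 1** Construction of an expression that tolerates $\mathbf S_1$ and $\mathbf S_2$.

1. **If** some $\mathbf S_i$-component of $\mathbf V$ contains a treatment and one of its children, **fail**.
2. $E\gets1$
3. **For** each $V\in\mathbf V$:
4. &emsp;$f\gets P(V|V^\pi)$
5. &emsp;$\mathbf C_i\gets$ the $\mathbf S_i$-component of $V$ in $\mathbf V_{\le V}$, for $i=1,2$
6. &emsp;**While** some $\mathbf C_i$ has a sink $W\notin Fa(\mathbf C_{3-i})$:
7. &emsp;&emsp;$g\gets\big(\sum_Wf\,q_i[\mathbf C_i\setminus\{V\}]\big)\big/\big(\sum_Wq_i[\mathbf C_i\setminus\{V\}]\big)$
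8. &emsp;&emsp;$E\gets E\cdot[f/g]_{\mathbf C_i}$
9. &emsp;&emsp;$f\gets g$, and $\mathbf C_i\gets$ the $\mathbf S_i$-component of $V$ in $\mathbf C_i\setminus\{W\}$
10. &emsp;**If** some $\mathbf C_i$ contains a treatment that lies in $Fa(\mathbf C_{3-i})\setminus\mathbf C_{3-i}$, **fail**.
11. &emsp;$E\gets E\cdot[f]_{\mathbf C_1\cup\mathbf C_2}$
12. **Return** $E$.

Under $\mathbf S_i$, line 7 is a valid elimination of $W$. Under the other error set it changes nothing, because $f$ does not depend on $W$. The ratio on line 8 can therefore be evaluated as if $\mathbf S_i$ were known to be the true error set. The next theorem, proved in Appendix E, shows that the algorithm is sound and complete.

**Theorem 9** *For any family $\mathcal F$ the following are equivalent.*

1. *$\mathcal F$ has no tight conflict.*
2. *Algorithm 1 succeeds for all $\mathbf S_1,\mathbf S_2\in\mathcal F$.*
3. *For all $\mathbf S_1,\mathbf S_2\in\mathcal F$, the joint effect has an expression that tolerates both.*
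4. *The effect on the treated is identifiable under $\mathcal F$.*

*The expression in statement 3 is the output of the algorithm. If there is one treatment $X$ and every vertex outside $\mathbf X\cup\mathbf Y$ has a child other than $X$, the statements are also equivalent to identifiability of the causal effect under $\mathcal F$.*

Success of the algorithm depends only on its graph operations, so the criterion can be checked in time polynomial in $n$ and $|\mathcal F|$. For one treatment and $\mathcal F=\{\emptyset\}$, it reduces to the criterion of Shpitser and Pearl (2009) for the effect on the treated.

## 5. Examples

We begin with a case where protection is impossible. In the graph with paths $X\to M\to Y$ and $X\leftarrow Z\to Y$, the back-door formula tolerates $\{M\}$ and the front-door formula tolerates $\{Z\}$. The $\{Z\}$-block $\{Z,X,Y\}$ and the $\{M\}$-block $\{M,Y\}$ form a tight conflict. By Theorem 9, the causal effect is not identifiable when we do not know which of the two variables is mismeasured.

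Next, let $G^*$ consist of the paths
$$X\to M_1\to M_2\to Y,\qquad X\leftarrow Z_1\to Y,\qquad M_1\leftarrow Z_2\to Y,$$
and consider all error sets of size one. The blocks containing $X$ are $\{X\}$, $\{Z_1,X\}$ and $\{Z_1,X,Y\}$. Those containing $M_1$ are $\{M_1\}$, $\{M_1,M_2\}$, $\{Z_2,M_1\}$ and $\{Z_2,M_1,Y\}$. The only conflict is $\mathbf C_1=\{Z_1,X,Y\}$, $\mathbf C_2=\{Z_2,M_1,Y\}$. It is not tight, since the sink $M_1$ of $\mathbf C_2$ is outside $Fa(\mathbf C_1)$.

Thus no sum-free expression for the joint effect tolerates both $\{Z_1\}$ and $\{Z_2\}$, but Algorithm 1 succeeds. We use the ordering $Z_1,Z_2,X,M_1,M_2,Y$ and write $\mathbf z=(z_1,z_2)$. The loop on line 6 is entered only for $Y$, where it removes $M_1$ and then $X$. After cancellation the output is
$$P(\mathbf z,x')\,P(m_1,m_2,y|\mathbf z,x)\,\frac{\sum_{m}P(y|\mathbf z,x',m,m_2)P(m|\mathbf z,x')}{\sum_{m}P(y|\mathbf z,x,m,m_2)P(m|\mathbf z,x)},$$
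where $x'$ is the natural value and $m$ ranges over the values of $M_1$. If $Z_2$ is mismeasured, the quotient equals one and we have a back-door formula. If $Z_1$ is mismeasured, the denominator cancels the conditional probability of $y$ and we have a front-door formula.

A third error set changes the situation.

**Proposition 10** *In $G^*$ the causal effect is identifiable under all error sets of size one, but no expression for it tolerates $\{Z_1\}$, $\{Z_2\}$ and $\{M_2\}$ together.*

**Proof** Identifiability follows from Theorem 9. Let the recorded values be $\pm1$. For small $|\epsilon|$ we construct three models with
$$P=2^{-6}(1+xm_1/2)(1+\epsilon yh).$$
The recorded values of $Z_1$, $Z_2$ and $M_2$ are independent and uniform. Unless stated otherwise, $X$ is uniform and $M_1$ has conditional mean $X/2$.

- For $h=m_1$, the true value of $M_2$ includes an unrecorded copy of $M_1$, and $Y$ has conditional mean $\epsilon M_1$.
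- For $h=x$, the true value of $Z_1$ includes an unrecorded uniform sign $U$. We set $X=U$ and give $Y$ conditional mean $\epsilon U$.
- For $h=m_1-x/2$, the true value of $Z_2$ includes such a sign $U$. We set $Y=U$ and draw $M_1$ with probabilities $\frac12(1+xm_1/2)(1+\epsilon uh)$.

The mean of $Y$ under $do(X=1)$ is $\epsilon/2$, $0$ and $0$, respectively. An expression is differentiable at a positive distribution, so its derivative at $\epsilon=0$ is linear in $h$. The first two models force the derivative of the mean in the third to be $1/2$, which is a contradiction. ∎

Kivva et al. (2026) found a related gap between identifiability and formulas when only several marginals are observed. Here the gap occurs with a single joint distribution.

## 6. Discussion

Simplification protects against errors in known variables, while redundancy can protect against errors in unknown ones. Theorem 4 shows that a single atomic expression may be enough, and Theorem 8 shows that the required redundancy can also be exponential.

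Two questions remain open. First, for three or more error sets, the absence of conflicts is sufficient for a tolerant expression of the joint effect, and the absence of tight conflicts is necessary. Section 5 shows that neither condition is exact, and we have no exact criterion. Second, for the causal effect itself we have proved necessity only under the additional assumption in Theorem 9. Without it the condition is still sufficient, but a causal effect can be identifiable when the effect on the treated is not.

Our counterexamples let a recorded value omit part of the true value. They can be turned into misclassification on a common state space by recording the omitted part as independent noise and adding an idle noise coordinate in the competing models. The errors in these counterexamples are not small. Bounds on the error rates or rank conditions could allow more to be identified.

## Appendix A. Factorization and Parity Models

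We first adapt the factorization of Tian and Pearl (2002) to recorded values. Fix an $\mathbf S$-model with mechanisms $p$, hidden variables $\mathbf u$ and true values $\tilde v$, where $\tilde v=v$ outside $\mathbf S$. For a closed set $\mathbf C$ let
$$Q[\mathbf C]=\sum_{\mathbf u}p(\mathbf u)\sum_{\tilde v:\,V\in\mathbf C\cap\mathbf S}\ \prod_{V\in\mathbf C}p(\tilde v\,|\,\widetilde{pa}(V),\mathbf u)\prod_{V\in\mathbf C\cap\mathbf S}p(v|\tilde v).$$
Since $\mathbf C$ is closed, this is a function of the recorded values of $Fa(\mathbf C)$. We have $Q[\mathbf V]=P$. A positive summand of $Q[\mathbf V]$ contains a positive summand of $Q[\mathbf C]$ as a factor, so $Q[\mathbf C]>0$.

**Lemma 11** *Let $\mathbf C$ be closed.*

*(a) The components of $\mathbf C$ are blocks, and $Q[\mathbf C]$ is the product of $Q$ over them.*

*(b) If $W$ is a sink of $\mathbf C$, then $\mathbf C\setminus\{W\}$ is closed and $\sum_WQ[\mathbf C]=Q[\mathbf C\setminus\{W\}]$. In particular, $Q[\mathbf A]=P(\mathbf A)$ for ancestral $\mathbf A$.*

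*(c) If $V$ lies in the component $\mathbf B$ of $\mathbf C$, then $Q[\mathbf C_{\le V}]/Q[\mathbf C_{<V}]=Q[\mathbf B_{\le V}]/Q[\mathbf B_{<V}]$.*

*(d) There are positive functions $\phi_{\mathbf B}$ of $Fa(\mathbf B)$, one for each block and not depending on $\mathbf C$, such that $Q[\mathbf C]=\prod_{\mathbf B\subseteq\mathbf C}\phi_{\mathbf B}$.*

**Proof** A parent in $\mathbf S$ is linked to its child, so components are closed. Different components share no summation variable, which gives (a). The factors of a sink sum to one, which gives (b). In (c), the factors from outside $\mathbf B$ cancel by (a). For (d), define recursively $\phi_{\mathbf B}=Q[\mathbf B]/\prod_{\mathbf B'\subsetneq\mathbf B}\phi_{\mathbf B'}$, where $\mathbf B'$ ranges over blocks. Every block contained in $\mathbf C$ lies in exactly one component, so (a) applies. ∎

By (b) and (c), the expressions $q_i[\mathbf C]$ in (3) equal $Q[\mathbf C]$ in every $\mathbf S_i$-model. We call $\mathbf S$ *admissible* if no $\mathbf S$-component of $\mathbf V$ contains a treatment and one of its children.

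**Lemma 12** *If $\mathbf S$ is not admissible, then $\{\mathbf S\}$ has a tight conflict. If it is admissible, then $[F]_{\mathbf B}=[F]_{\mathbf D}$ whenever a block $\mathbf B$ lies in the component $\mathbf D$ of $\mathbf V$ and $F$ is a function of $Fa(\mathbf B)$. In that case, writing $\mathbf D(V)$ for the component of $V$,*
$$\Psi_{\mathbf x}(\mathbf V)=\prod_V[P(V|V^\pi)]_{\mathbf D(V)}=\prod_{\mathbf B}[\phi_{\mathbf B}]_{\mathbf B}. \tag{4}$$

**Proof** Suppose that a component $\mathbf D$ contains a treatment $X$ and its child $W$. Let $\mathbf C_2$ be the component of $W$ in the closed set $\mathbf D\setminus\{X\}$. Some member of $\mathbf C_2$ is linked to $X$, so the smallest closed set $\mathbf C_1$ containing $\mathbf C_2\cup\{X\}$ is a block. The vertices added in the closure are not sinks. Hence the sinks of $\mathbf C_1$ lie in $Fa(\mathbf C_2)$, and $\mathbf C_2\subseteq\mathbf C_1$. This is a tight conflict.

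Now let $\mathbf S$ be admissible. A treatment in $Fa(\mathbf B)\setminus\mathbf B$ has a child in $\mathbf D$ and so lies outside $\mathbf D$. This gives $[F]_{\mathbf B}=[F]_{\mathbf D}$. The sum defining $\Psi_{\mathbf x}$ factorizes over the components as in Lemma 11(a). In the factor of $\mathbf D$, the treatments in $\mathbf D$ never occur as parents, and the other treatments occur only as parents. Thus $\Psi_{\mathbf x}=\prod_{\mathbf D}[Q[\mathbf D]]_{\mathbf D}$, and (4) follows from Lemma 11(c) and (d). ∎

The next construction is a version of the perturbations of the uniform distribution used by Evans (2018). For variables with values $\pm1$, let $\chi_{\mathbf A}$ be the product of the values in $\mathbf A$. Let $\mathbf 1$ denote the intervention that sets every treatment to $1$.

**Lemma 13 (Parity model)** *Let $\mathbf C$ be an $\mathbf S$-block, let $\mathbf A\subseteq Fa(\mathbf C)$ contain all sinks of $\mathbf C$, and let $|\epsilon|<1$. There is an $\mathbf S$-model with*
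$$P=2^{-n}(1+\epsilon\chi_{\mathbf A}),\qquad\Psi_{\mathbf 1}=2^{-n}(1+\epsilon\chi_{\mathbf A'}),\qquad\text{where }\mathbf A'=(\mathbf A\setminus\mathbf X)\cup(\mathbf C\cap\mathbf X).$$

**Proof** The recorded sign of each vertex will be a coordinate of its true value. Choose a spanning tree of links in $\mathbf C$. Give each tree edge an independent uniform sign that is available at both ends. For a bidirected edge this is its hidden variable. For a directed edge it is an unrecorded coordinate of the true value of the tail.

Every $W$ in the symmetric difference $\mathbf A\triangle\mathbf C$ has a child in $\mathbf C$, and we choose one such child $c(W)$. The vertices outside $\mathbf C$ are independent uniform signs. For $V\in\mathbf C$ we set
$$V=r_V\prod_{W:\,c(W)=V}W.$$
Here $r_V$ is the product of the signs of the tree edges at $V$, multiplied at one fixed vertex by an independent sign $N$ of mean $\epsilon$.

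Given $N$, the vector $(r_V)$ is uniform subject to $\prod r_V=N$. Its distribution is therefore $2^{-|\mathbf C|}(1+\epsilon\prod r_V)$. By acyclicity, the recorded signs correspond bijectively to this vector together with the signs outside $\mathbf C$. Since $\prod r_V=\chi_{\mathbf C}\chi_{\mathbf A\triangle\mathbf C}=\chi_{\mathbf A}$, we obtain $P$. Under the intervention, the treatments in $\mathbf A\triangle\mathbf C$ pass the value $1$ to their children, and the product becomes $\chi_{\mathbf C}\chi_{(\mathbf A\triangle\mathbf C)\setminus\mathbf X}=\chi_{\mathbf A'}$. ∎

## Appendix B. Proof of Theorem 4

**Proof** Suppose first that no $\mathbf S$-block contains both $X$ and a proper descendant of $X$. Then every block containing $X$ lies in $\mathbf V_{\le X}$, so Lemma 11 gives $P(X|X^\pi)=\prod_{\mathbf B\ni X}\phi_{\mathbf B}$. The summand in the theorem is thus $P(\mathbf V)/P(X|X^\pi)=Q[\mathbf V\setminus\{X\}]$. This is the distribution of the recorded values under $do(x)$, so $\mathbf S$ is tolerated.

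It remains to show that $\mathbf S$ cannot be summed out if such a block exists. Let $H$ be the latent projection of $G$ onto $\mathbf V\setminus\mathbf S$. For each vertex $V$, follow a directed path from $V$ to $\mathbf X\cup\mathbf Y$, and let $e(V)$ be its first vertex outside $\mathbf S$. If $V$ and $V'$ are linked, then $e(V)$ and $e(V')$ are equal or joined by a bidirected edge of $H$.

Hence $H$ has a bidirected path from $X$ to a proper descendant of $X$. Take a shortest one, $X\leftrightarrow W_1\leftrightarrow\cdots\leftrightarrow W_k$, and a directed path $X=D_0\to\cdots\to D_l\to W_k$. The paths share only their ends, because $W_1,\dots,W_{k-1}$ are not descendants of $X$.

We define a model of $H$ with values $\pm1$. Put independent uniform signs $U_0,\dots,U_{k-1}$ on the bidirected edges, in order. Let $X=U_0$, and let $D_j$ have conditional mean $D_{j-1}/2$. The mechanism of $W_1$ draws a sign $N$ with conditional mean $\alpha+\beta U_0$, where $|\alpha|+|\beta|<1$. Let $W_1,\dots,W_k$ be the products of consecutive entries of the sequence $N,U_1,\dots,U_{k-1},D_l$. The remaining vertices are independent and uniform. Then
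$$P(\mathbf w|d_0,\dots,d_l)=2^{-k}\big(1+(\alpha+\beta d_0)\,d_l\,w_1\cdots w_k\big).$$
This model arises from a model of $G$ in which the vertices of $\mathbf S$ generate and relay the required signs. That model is a limit of positive ones, so a sum-free identity on $\mathbf V\setminus\mathbf S$ would hold in it by continuity.

We evaluate the identity with every index equal to $1$. The interventional probability is a positive constant times $1+\alpha$. A marginal that omits some $W_j$ is constant. Any other marginal is a positive constant times $1+a\alpha+b\beta$, where $a$ and $b$ are the conditional means of $D_l$ and $D_0D_l$ given that the variables $D_j$ in the marginal equal $1$.

If $a=1$, the marginal includes $D_l$. Then $b=2^{-j}>0$, where $D_j$ is the first variable of the chain that it includes. Thus no marginal is proportional to $1+\alpha$, and the identity contradicts unique factorization of polynomials. ∎

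## Appendix C. Proof of Theorem 7

**Proof** (i) Suppose that there is no conflict, and fix an $\mathbf S$-model with $\mathbf S\in\mathcal F$. By Lemma 12, $\mathbf S$ is admissible. The sets $\mathbf A\setminus\mathbf K$ in $m(\mathbf A)$ are ancestral, so we can expand their marginals by Lemma 11(d). A block $\mathbf B\subseteq\mathbf A$ receives the exponent $\sum(-1)^{|\mathbf K|}$, summed over the sets $\mathbf K$ of sinks of $\mathbf A$ that avoid $\mathbf B$. This is one if $\mathbf B$ contains all sinks of $\mathbf A$, and zero otherwise. Therefore
$$m(\mathbf A)=\prod_{\mathbf B:\,An(\mathbf B)=\mathbf A}\phi_{\mathbf B}.$$
Each of these blocks is contained in $\mathbf R(\mathbf A)$. A treatment in both $\mathbf R(\mathbf A)$ and $Fa(\mathbf B)\setminus\mathbf B$ would give a conflict. Hence $[\phi_{\mathbf B}]_{\mathbf R(\mathbf A)}=[\phi_{\mathbf B}]_{\mathbf B}$, and (2) equals (4).

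(ii) Let $\mathbf C_1,\mathbf C_2$ be a conflict with treatment $X$ and common ancestral set $\mathbf H$. For $i=1,2$, take the parity model of $\mathbf C_i$ with $\mathbf A_i=\mathbf C_i\cup\{X\}$ and $\epsilon=1/2$. Note that $An(\mathbf A_i)=\mathbf H$.

We enlarge both models in the same way. For every proper ancestor $W\ne X$ of a vertex $V$, the true and recorded values of $V$ receive an extra coordinate holding a copy of the sign of $W$. The copy is read from a parent that either is $W$ or holds a copy of $W$, and it is flipped independently with probability $\delta$. For $0<\delta<1$ the recorded distributions are positive.

Suppose that a sum-free expression is correct in both models. We evaluate it with all coordinates equal to $1$, including those of $\mathbf x$, except that the natural sign of $X$ is $-1$. Let $\delta\to0$. A marginal over a set $\mathbf B$ tends to the probability, in the parity model, that all signs in $An(\mathbf B)\setminus\{X\}$ are $1$ and that $X$ has its specified sign $\sigma$ if $X\in\mathbf B$. This limit is
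$$\begin{cases}2^{-|An(\mathbf B)\setminus\{X\}|}&\text{if }X\notin\mathbf B,\\ 2^{-|An(\mathbf B)|}&\text{if }X\in\mathbf B\text{ and }\mathbf H\not\subseteq An(\mathbf B),\\ 2^{-|An(\mathbf B)|}(1+\sigma/2)&\text{if }X\in\mathbf B\text{ and }\mathbf H\subseteq An(\mathbf B).\end{cases}$$
It is positive and does not depend on $i$, so the expression has the same limit in both models. However, $X\in\mathbf C_1\setminus\mathbf C_2$, so by Lemma 13 the joint effects tend to $2^{-n}(1-1/2)$ and $2^{-n}(1+1/2)$. This is a contradiction. ∎

## Appendix D. Proof of Theorem 8

**Proof** The graph has a treatment $X$, outcomes $W_1,\dots,W_k,Y_1,\dots,Y_k$ and covariates $Z_0,\dots,Z_k$. Its edges are
$$X\to W_1\leftrightarrow W_2\leftrightarrow\cdots\leftrightarrow W_k\leftrightarrow Z_0,\qquad W_j\to Y_j\leftarrow Z_0,\qquad X\leftarrow Z_i\to Y_j\quad(i\ne j),$$
where $i,j\in[k]=\{1,\dots,k\}$. The error sets of size one are $\{Z_0\},\dots,\{Z_k\}$.

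A block $\mathbf C_1$ containing $X$ is a subset of $\{X,Z_i\}\cup\{Y_j:j\ne i\}$ for some $i\in[k]$. Thus $An(\mathbf C_1)$ omits $W_i$, and it contains $W_1$ only if it contains $Y_1$. A block $\mathbf C_2$ containing $W_1$, the only child of $X$, either contains every $W_j$ or contains no $Y_j$. In both cases $An(\mathbf C_1)\neq An(\mathbf C_2)$. There is no conflict, so Theorem 7 gives a tolerant expression. For a single error set, the first product in (4) has length at most $2n$.

For $J\subseteq[k]$, let $\mathbf A_J=\{X\}\cup\{Y_j:j\in J\}$. We realize the distribution $2^{-n}(1+\epsilon\chi_{\mathbf A_J})$ by Lemma 13 and evaluate the causal effect with all values equal to $1$.

- If $J=[k]$, we use the $\{Z_0\}$-block consisting of $Z_0$ and all outcomes. Its sinks are the $Y_j$, and the effect is $4^{-k}(1+\epsilon)$.
- Otherwise we choose $i\in[k]\setminus J$ and use the $\{Z_i\}$-block $\mathbf A_J\cup\{Z_i\}$. The effect is $4^{-k}$.

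Hence the logarithmic derivative of a tolerant expression at $\epsilon=0$ is the indicator $1\{J=[k]\}$.

We now compute this derivative from the expression. At $\epsilon=0$, the value of each subexpression is independent of its indices. A marginal has logarithmic derivative $\chi_{\mathbf A_J}$ if it includes $\mathbf A_J$, and zero otherwise. Products and quotients add and subtract logarithmic derivatives. A sum averages them over its index, which removes every product of signs involving that index.

With all free indices equal to $1$, a marginal therefore contributes only if every variable of $\mathbf A_J$ occurs in it with a free index. As a function of $J$, its contribution is either zero or $\pm1\{J\subseteq F\}$ for some $F\subseteq[k]$. These $2^k$ indicator functions are linearly independent, since their matrix is triangular under inclusion. Moreover,
$$1\{J=[k]\}=\sum_{F\subseteq[k]}(-1)^{k-|F|}\,1\{J\subseteq F\}.$$
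Every $F$ must thus be contributed by some marginal, and the length is at least $2^k$. ∎

## Appendix E. Proof of Theorem 9

**Proof** (1 ⇒ 2) Failure on line 1 gives a tight conflict by Lemma 12. Within an iteration, $\mathbf C_1$ and $\mathbf C_2$ are blocks with last vertex $V$. In particular, $W\neq V$ on line 6. The loop ends because the blocks shrink, and then the sinks of each block lie in $Fa$ of the other. Failure on line 10 therefore exhibits a tight conflict.

(2 ⇒ 3) Both error sets are admissible. Fix $V$. We claim that throughout its iteration,
$$f=Q[\mathbf C_i]/Q[\mathbf C_i\setminus\{V\}]\quad\text{in every }\mathbf S_i\text{-model},\qquad i=1,2. \tag{5}$$
Initially this is Lemma 11(c). Consider a step that removes $W$ from $\mathbf C_i$. In an $\mathbf S_i$-model, Lemma 11(b) gives $g=Q[\mathbf C_i\setminus\{W\}]/Q[\mathbf C_i\setminus\{V,W\}]$, and Lemma 11(c) gives (5) for the new block. In an $\mathbf S_{3-i}$-model, $f$ is a function of $Fa(\mathbf C_{3-i})$, which does not contain $W$. Then $g=f$, so (5) is preserved there too.

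Now fix an $\mathbf S_i$-model, and let $\mathbf D$ be the $\mathbf S_i$-component of $V$ in $\mathbf V$. The steps that shrink $\mathbf C_{3-i}$ contribute the factor $1$ on line 8. In a step that shrinks $\mathbf C_i$, both $f$ and $g$ are functions of $Fa(\mathbf C_i)$. By Lemma 12 the contribution is $[f/g]_{\mathbf D}$.

On line 11, $f$ is a function of $Fa(\mathbf C_i)$, and no treatment of $\mathbf C_{3-i}$ lies in $Fa(\mathbf C_i)\setminus\mathbf C_i$. The contribution is thus $[f]_{\mathbf C_i}=[f]_{\mathbf D}$. The contributions telescope to $[P(V|V^\pi)]_{\mathbf D}$, and (4) gives $E=\Psi_{\mathbf x}(\mathbf V)$.

(3 ⇒ 4) If an $\mathbf S_1$-model and an $\mathbf S_2$-model have the same $P$, the common expression shows that they have the same joint effect. They therefore have the same effect on the treated and the same causal effect.

(4 ⇒ 1) Let $\mathbf C_1,\mathbf C_2$ be a tight conflict and put $\mathbf A=Fa(\mathbf C_1)\cap Fa(\mathbf C_2)$. This set contains the sinks of both blocks. Lemma 13 with $\epsilon=1/2$ gives two models with the same $P$. Their joint effects involve the sets $\mathbf A_i'=(\mathbf A\setminus\mathbf X)\cup(\mathbf C_i\cap\mathbf X)$. These sets differ at the treatment of the conflict, and $\mathbf A_2'$ is nonempty because it contains the sinks of $\mathbf C_2$. Under $\Psi_{\mathbf 1}$, the mean of $\chi_{\mathbf A_2'}$ is thus $0$ in the first model and $1/2$ in the second.

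It remains to carry this difference to $\mathbf X\cup\mathbf Y$. For each vertex $W\notin\mathbf X\cup\mathbf Y$, choose a child $d(W)$. Following these children always leads to $\mathbf X\cup\mathbf Y$. In both models, we add to the true and recorded value of each vertex $V$ a second sign
$$L_V=N_V\,\chi_{\{V\}\cap\mathbf A_2'}\prod_{W:\,d(W)=V}L_W,$$
where the $N_V$ are independent signs of mean $1/2$.

The conditional distribution of the second signs given the first is positive and the same in both models. The recorded distributions thus remain equal and positive. No second sign uses an edge leaving a treatment, so under the intervention we still have
$$\prod_{V\in\mathbf X\cup\mathbf Y}L_V=\chi_{\mathbf A_2'}\prod_{V\in\mathbf V}N_V.$$
This product has mean zero in the first model and a positive mean in the second. The effects on the treated differ.

Under the additional assumption of the theorem, we can choose $d(W)\ne X$ for every $W$. Since $X\notin\mathbf A_2'$, we obtain $\prod_{V\in\mathbf Y}L_V=\chi_{\mathbf A_2'}\prod_{V\ne X}N_V$. The causal effects then differ as well. ∎
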